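# The Sample Complexity of Testing Faithfulness in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian conditional independence relation $X_u\perp X_v\mid X_S$ is faithful if $S$ separates $u$ from $v$ in the concentration graph. Soh and Tatikonda (2019) showed how to decide faithfulness from conditional covariances. Their sample bound depends on the smallest non-zero conditional covariance, which can be arbitrarily small. We ask how many samples the decision requires when nothing is assumed about individual covariances or about sparsity. Let $p$ be the number of nodes outside $S$, and let the conditional covariance matrix have eigenvalues in a fixed interval $[1/M,M]$. We prove that distinguishing a faithful relation from one that is $\epsilon$-far from faithful in Kullback–Leibler divergence takes

$$|S|+\Theta\!\left(\frac{p^{3/2}(\log\log p)^2}{\epsilon\,(\log p)^{3/2}}\right)$$

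samples. Finding a partition of the nodes that witnesses faithfulness to accuracy $\epsilon$ takes $|S|+\Theta(p^{3/2}/\epsilon)$ samples. Faithfulness can therefore be decided from too few samples to exhibit a witness.

**Keywords:** Gaussian graphical models, faithfulness, minimax testing, minimum cut, unbiased estimation

## 1. Introduction

In a Gaussian graphical model, separation in the graph implies conditional independence (Lauritzen (1996)). Many structure learning algorithms use the reverse implication, and delete the edge $(u,v)$ once they find a set $S$ with $X_u\perp X_v\mid X_S$. This step is justified when the relation is faithful, which is usually assumed.

Soh and Tatikonda (2019) observed that the assumption can be checked. The set $S$ separates $u$ from $v$ exactly when no chain of non-zero conditional covariances leads from $u$ to $v$. With samples, their test decides for each pair of nodes whether the conditional covariance is zero. It uses $|S|+O(\beta^{-2}\log p)$ samples, where $\beta$ is the smallest magnitude of a non-zero conditional covariance.

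The gap $\beta$ does not measure how unfaithful a relation is. It is exponentially small even for a Markov chain. Moreover, many weak edges, none of them detectable alone, can together connect $u$ firmly to $v$. We therefore measure unfaithfulness by the divergence to the nearest Gaussian model in which $S$ does separate $u$ from $v$, and ask how many samples reveal that this divergence is at least $\epsilon$. To our knowledge the question has not been studied.

Our contributions are the following.

- We give a test that uses $|S|+O(r(p)/\epsilon)$ samples, where
$$r(p)=p^{3/2}(\log\log p)^2/(\log p)^{3/2}.$$
It needs no gap and no restriction on the graph. Thresholding individual covariances gives $|S|+O(p^2\log p/\epsilon)$ for the same problem.

- We prove a matching lower bound, including the iterated logarithm. It holds even if $X_u\perp X_v\mid X_S$ is known to be exactly true.

- We show that $|S|+\Theta(p^{3/2}/\epsilon)$ samples are necessary and sufficient for finding an approximate witness of faithfulness. At that sample size, both testing and finding a witness take polynomial time.

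Section 2 defines the problem. Section 3 presents the test, Section 4 the lower bound, and Section 5 the result on witnesses. Section 6 looks at examples. The proofs are in the appendices.

### 1.1. Related Work

The closest work is Soh and Tatikonda (2019), whose characterization of faithfulness is our starting point. Neykov et al. (2019) test connectivity and other properties of a concentration graph under sparsity and a minimum edge strength. Devroye et al. (2024) test separation properties from exact covariance queries, under faithfulness assumptions. Uhler et al. (2013) showed, for directed models, how restrictive gap assumptions can be.

Testing the independence of two *given* blocks is classical; see Bodnar et al. (2019) for the high-dimensional case. For balanced blocks, Ramdas et al. (2016) prove a lower bound of order $p/\epsilon$. In our problem the blocks are unknown.

Logarithmic gains over plug-in methods, obtained from unbiased estimates of polynomials, are known for other functionals (Lepski et al. (1999); Cai and Low (2011); Kong and Valiant (2017)). Our test also borrows path counting (Hopkins and Steurer (2017)) and exhaustive sampling (Arora et al. (1999)). Complex noise was used to remove bias by Stefanski (1989), and complex numbers with prescribed power sums are a tool in approximation theory (Danchenko (2008)). Our lower bound is related to conditional second moment arguments for block models (Banks et al. (2016)) and to information percolation (Polyanskiy and Wu (2020)). It differs from the former in comparing two mixtures directly with each other.

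## 2. Preliminaries

### 2.1. Linear Algebra and Graph Theory

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For a matrix $A$ and index sets $I,J$, let $A(I,J)=\sum_{i\in I,j\in J}A_{ij}$. For positive weights $\nu$, let $\langle f,g\rangle_\nu=\sum_i\nu_if_ig_i$ and $\|f\|_\nu^2=\sum_i\nu_i|f_i|^2$. The weight of a set is the sum of the weights of its elements.

The nodes outside $S$ are labelled $[p]=\{1,\dots,p\}$. A *cut* is a partition $(U,V)$ of $[p]$ with $u\in U$ and $v\in V$.

We fix $M>1$. The letters $c,C$ denote positive constants depending only on $M$. Throughout, $p$ exceeds a constant depending on $M$, and $0<\epsilon\le\epsilon_0(M)\le1$.

### 2.2. Gaussian Graphical Model

Let $X$ be a nondegenerate zero mean Gaussian vector. We write $\Sigma$ for the *conditional* covariance matrix of $X_{[p]}$ given $X_S$, and put $\Omega=\Sigma^{-1}$. Our only assumption is that the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

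The matrix $\Omega$ is the $[p]\times[p]$ block of the precision matrix of $X$. Hence $S$ separates $u$ from $v$ if and only if $\Sigma_{UV}=0$ for some cut (Soh and Tatikonda (2019), Theorem 7).

**Definition 1** *For a cut $(U,V)$, let $\mathcal I(U)$ be the mutual information of $X_U$ and $X_V$ given $X_S$. The distance to faithfulness is $\Delta=\min_U\mathcal I(U)$.*

Conditional mutual information is the divergence from the law of $X$ to the nearest law under which $X_U\perp X_V\mid X_S$, and that law is Gaussian. So $\Delta$ is the divergence to the nearest Gaussian model in which $S$ separates $u$ from $v$.

**Proposition 2** *For every cut, $\|\Sigma_{UV}\|_F^2/(2M^2)\le\mathcal I(U)\le M^4\|\Sigma_{UV}\|_F^2/2$.*

**Definition 3** *The sample complexity $n^*$ is the least number of independent samples from which some test distinguishes $\Delta=0$ from $\Delta\ge\epsilon$, with error probability at most $1/3$ for every such model.*

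### 2.3. Sample Covariance

Given $n+|S|$ samples, project the data onto the orthogonal complement of the $|S|$ columns indexed by $S$. This leaves $n$ independent vectors $x_1,\dots,x_n$ with law $\mathcal N(0,\Sigma)$. We work with these from now on.

We average them with complex weights. Define $\omega_1,\dots,\omega_n$ and $\widetilde\Sigma$ by

$$\prod_{l=1}^n(1+\omega_lz)=\sum_{k=0}^n\frac{z^k}{k!},\qquad \widetilde\Sigma=\sum_{l=1}^n\omega_l\,x_lx_l^T .$$

Let $G=(G_0+G_0^T)/\sqrt2$, where $G_0$ is a $p\times p$ matrix of independent standard normal variables.

**Lemma 4** *Let $n\ge p$. Then $|\omega_l|\le5/n$, and the following hold.*

*(i) $\mathbb E\,\varphi(\widetilde\Sigma)=\varphi(\Sigma)$ for every polynomial $\varphi$ of degree at most $n$.*

*(ii) For every seminorm $\|\cdot\|_*$ and $1\le k\le n$, the $L^k$ norm of $\|\sqrt n(\widetilde\Sigma-\Sigma)\|_*$ is at most $C$ times that of $\|G\|_*$.*

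From two independent batches of size $n$ we form

$$Y=n\,\widetilde\Sigma\circ\widetilde\Sigma',\qquad\text{which estimates}\qquad W=n\,\Sigma\circ\Sigma .$$

Every polynomial in $Y$ of degree at most $n$ is unbiased for the same polynomial in $W$. We view $W$ as a weighted graph. By Proposition 2, its minimum cut has weight of order $n\Delta$.

## 3. Testing Faithfulness Without a Gap

We first describe the test informally. Like the test of Soh and Tatikonda, it searches for paths from $u$ to $v$. It uses sums over walks in $W$, because these can be estimated when single edges cannot.

Each step of a walk costs a polylogarithmic factor in signal, and we can afford to lose a small power of $p$. Walks can thus be followed for $L\asymp\log p/\log\log p$ steps. If the search has not finished by then, it has produced many disjoint layers, and two adjacent layers together have at most $m=p/L$ nodes. Nearly the weight of a full cut runs between them. A set of $m$ nodes stands out from the noise once its weight exceeds $m^{3/2}\sqrt{\log L}$, and the search can then be restarted from it.

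The restart set is known only approximately, so it may contain nodes from the wrong side of a zero cut. We suppress these by power iteration.

We now give the definitions. Put

$$L=\Big\lfloor\frac{\log p}{200\log\log p}\Big\rfloor,\quad m=\frac pL,\quad N=m^{3/2}\sqrt{\log L},\quad s=\Big\lfloor\frac{\log p}{100}\Big\rfloor,\quad \ell=2L+2 .$$

Then $N\asymp r(p)$. The constants $C_1,t_0,C_2,\kappa$ below are chosen large, in that order. We use seven batches of size $n$. The first gives $\widetilde\Sigma$, and the others give independent copies $Y_1,Y_2,Y_3$ of $Y$.

*Clusters.* Link $i$ and $j$ if $n|\widetilde\Sigma_{ij}|^2>C_1\log p$, and call the connected components clusters. From now on, the entries of $W,Y_1,Y_2,Y_3$ inside a cluster are set to zero. Let $w=4C_1\log p$. A *weight matrix* is a symmetric matrix with entries in $[0,w]$ that vanishes inside clusters.

*Fits.* Let $\mathcal P$ be a family consisting of $[p]$ and some sets of at most $m$ nodes. Its members are called *patches*. Put $(m_P,N_P)=(p,wp^{3/2})$ for $P=[p]$, and $(m_P,N_P)=(m,N)$ otherwise. For a weight matrix $A$ and $i\in P$, let

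$$\nu^P_i(A)=\sqrt{m_P}+A(i,P)/\sqrt{m_P}.$$

Let $\|E\|_{A,\mathcal P}$ be the least $t$ such that

- (a) $|E(I,J)|\le t\big(N+\sqrt{pA(I,J)}\big)$ whenever $|I|,|J|\le m$;
- (b) $|E(i,P)|\le t\,m_P$ for $i\in P\in\mathcal P$;
- (c) $|f^TEg|\le t\|f\|_{\nu^P(A)}\|g\|_{\nu^P(A)}$ for $f,g$ supported on $P\in\mathcal P$.

We call $A$ a *$\mathcal P$-fit* of $Y$ if $\|Y-A\|_{A,\mathcal P}\le t_0$.

*Sketches.* Let $q=10w\log p/\sqrt m$. An *$A$-sketch* of a set $Z$ is a vector $h=q^{-1}A\mathbf 1_R$, with $R\subseteq[p]$ and $|R|\le2qp$, such that

$$|h_i-A(i,Z)|\le\tfrac12A(i,Z)+\sqrt m\quad\text{for all }i. \tag{1}$$

Every set has a sketch (Lemma 8). We fix one for each set.

*Probes.* In the rest of the construction, cuts and patches are unions of clusters and vectors are constant on clusters. Sizes still count nodes. Given a weight matrix $\widehat W$, define for clusters $a\subseteq P$ and a symmetric matrix $A$

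$$D^P(a)=\widehat W(a,P)+\kappa\sqrt{m_P}\,|a|,\qquad(\Phi_P^Af)(a)=\frac1{D^P(a)}\sum_{b\subseteq P}A(a,b)f(b),$$

where $b$ runs over clusters. We drop the index $P$ when $P=[p]$. Note that $D^P\le D$.

Fix a cut $(U,V)$ and let $h$ be the $\widehat W$-sketch of $P\cap V$. Let $\chi$ be the indicator of the clusters $a\subseteq P$ with $\sum_{i\in a}h_i\le2D^P(a)/\kappa$. These clusters have little weight towards $P\cap V$. The *left probe* is

$$F_P^-=\frac{D^P}{D}\,(\chi\,\Phi_P^A)^s\chi,$$

extended by zero outside $P$. The *right probe* $F_P^+$ is defined with $U$ and $V$ exchanged. For $P=[p]$ we add the indicator of the cluster of $u$ to $F^-_P$, and that of $v$ to $F^+_P$. The statistics are

$$T_{U,P,P'}(A)=\big\langle(\mathbf I+\Phi^A)^\ell F_P^-,\,F_{P'}^+\big\rangle_D .$$

Each is a polynomial in $A$ of degree at most $2s+\ell$.

**Algorithm 1:** Testing faithfulness without a gap

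**Input:** $\widetilde\Sigma,Y_1,Y_2,Y_3$.

1. Form the clusters. If $u$ and $v$ share a cluster, output *unfaithful*.
2. Take a $\{[p]\}$-fit $W^\circ$ of $Y_1$. Group the unions of clusters with at most $m$ nodes by their $W^\circ$-sketch. Let $\mathcal P$ consist of $[p]$ and one set from each group.
3. Take a $\mathcal P$-fit $\widehat W$ of $Y_2$. (If either fit does not exist, answer arbitrarily.)
4. Call a cut *admissible* if $\widehat W(P\cap U,P\cap V)\le C_2N_P$ for all $P\in\mathcal P$.
5. Output *faithful* if some admissible cut has $|T_{U,P,P'}(Y_3)|\le p^{1.4}$ for all $P,P'\in\mathcal P$. Otherwise output *unfaithful*.

**Theorem 5** *If $n\ge Cr(p)/\epsilon$, then with probability at least $0.9$ Algorithm 1 outputs faithful when $\Delta=0$ and unfaithful when $\Delta\ge\epsilon$. Hence $n^*\le|S|+Cr(p)/\epsilon$.*

We make two remarks.

- The graph may have hubs, cliques, long chains and arbitrarily weak edges. The algorithm does not use the value of $\epsilon$.
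- The algorithm takes exponential time and its constants are large. Its purpose is to determine $n^*$. Section 5 gives an efficient test that needs more samples by a factor $o(\log^{3/2}p)$.

## 4. A Matching Lower Bound

The hard models consist of two hidden strands. In the faithful model, one strand leaves $u$ and returns to $u$, and the other does the same for $v$. In the unfaithful model, the far ends of the strands are exchanged.

In this section and Appendix C we take $L=\lceil10\log p/\log\log p\rceil$ and $m=p/L$, so that again $m^{3/2}\sqrt{\log L}\asymp r(p)$. Choose a set $\mathcal V$ of $\lfloor p/2\rfloor$ *free* nodes, and four sets of *anchors* $A_0^\pm,A_{L+1}^\pm$ of size $\lceil m/10\rceil$. These sets are disjoint and avoid $u,v$. The *backbone* consists of a path through $\{u\}\cup A_0^+\cup A_{L+1}^+$ and a path through $\{v\}\cup A_0^-\cup A_{L+1}^-$.

The free nodes receive independent types with law $\pi$. A node is *idle* with probability $1/2$. It has type $(t,\sigma)\in[L]\times\{+,-\}$ with probability $1/(4L)$, and then $t$ is its *layer*. For a typing $x$ and a sign $b$, the edge set $\mathcal E_b(x)$ joins

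- all nodes of type $(t,\sigma)$ to all nodes of type $(t+1,\sigma)$;
- all nodes of type $(1,\sigma)$ to all of $A_0^\sigma$;
- all nodes of type $(L,\sigma)$ to all of $A_{L+1}^{b\sigma}$.

Order the nodes with $u$ and $v$ first. Let $\Theta$ be strictly lower triangular, with entries $\gamma$ on the backbone, independent uniform entries $\pm\delta$ on $\mathcal E_b(x)$, and zeros elsewhere. Here $\gamma$ is a small constant and $\delta=C\sqrt\epsilon/m$. Set

$$\Sigma=(\mathbf I-\Theta)^{-1}(\mathbf I-\Theta)^{-T}. \tag{2}$$

Rows $u$ and $v$ of $\Theta$ vanish, so $\Sigma_{uv}=0$. Thus $X_u\perp X_v\mid X_S$ holds in all these models.

**Theorem 6** *With probability $1-o(1)$ as $p\to\infty$, the matrix (2) has eigenvalues in $[1/M,M]$, and has $\Delta=0$ if $b=+$ and $\Delta\ge\epsilon$ if $b=-$. For $n\le cr(p)/\epsilon$, the two resulting laws of $(x_1,\dots,x_n)$ are at total variation distance $o(1)$. Moreover $n^*\ge|S|+cr(p)/\epsilon$.*

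Together, Theorems 5 and 6 give $n^*=|S|+\Theta(r(p)/\epsilon)$.

## 5. Finding a Witness

When the test of Soh and Tatikonda declares a relation faithful, it also returns a cut with $\Sigma_{UV}=0$. A test with optimal sample complexity cannot do this, even approximately.

**Theorem 7** *(i) From $|S|+Cp^{3/2}/\epsilon$ samples, one semidefinite program and one minimum cut computation suffice, with probability $0.9$, to find a cut with $\mathcal I(U)\le C\Delta+\epsilon$ and to distinguish $\Delta=0$ from $\Delta\ge\epsilon$.*

*(ii) No procedure using $|S|+cp^{3/2}/\epsilon$ samples finds a cut with $\mathcal I(U)\le\epsilon$ with probability $2/3$ in every model with $\Delta=0$.*

## 6. Discussion

*The Markov chain:* Suppose the component of $u$ is a chain on $p/2$ nodes with $\Sigma_{ij}=2^{-|i-j|}$, and all other nodes are isolated. The eigenvalues lie in $[1/3,3]$, so Theorem 5 applies. The gap is $\beta=2^{1-p/2}$, so a bound in terms of $\beta$ is exponential in $p$.

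*The two strands:* If $\Delta\ge\epsilon$, every cut contains a covariance of magnitude at least $c\sqrt\epsilon/p$. Thresholding at that scale solves our problem with $|S|+O(p^2\log p/\epsilon)$ samples. In Section 4 the coefficients along the strands have size $\sqrt\epsilon/p^{1-o(1)}$. This is polynomially smaller than the sampling error of a single covariance when $n=Cr(p)/\epsilon$, yet Algorithm 1 determines where the strands end.

## 7. Conclusion

We have determined, up to constants, the number of samples needed to test the faithfulness of a relation in a well-conditioned Gaussian model. It is of smaller order than the number needed to find a witness. We do not know whether the optimal rate can be reached in polynomial time, or whether it changes when the eigenvalue bound is removed.

## Appendix A. Correctness of Algorithm 1 at the Exact Matrix $W$

### A.1 Proof of Proposition 2

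**Proof** We have $\mathcal I(U)=-\frac12\sum_k\log(1-\varrho_k^2)$, where the $\varrho_k$ are the singular values of $\Sigma_U^{-1/2}\Sigma_{UV}\Sigma_V^{-1/2}$. The Schur complement of $\Sigma_V$ has eigenvalues at least $1/M$, so $1-\varrho_k^2\ge M^{-2}$. Hence $\varrho_k^2\le-\log(1-\varrho_k^2)\le M^2\varrho_k^2$. Finally, $\sum_k\varrho_k^2$ is within a factor $M^2$ of $\|\Sigma_{UV}\|_F^2$. ■

### A.2 Sketches and fits

**Lemma 8** *For a weight matrix $A$, every set has an $A$-sketch. There are at most $\exp(p^{0.55})$ $A$-sketches.*

**Proof** Put each element of $Z$ into $R$ independently with probability $q$. Let $t$ be the right side of (1). The summands of $h_i$ are at most $w/q$, and their total variance is at most $2tw/q$. By Bernstein's inequality, (1) fails at $i$ with probability at most $2\exp(-3qt/(14w))\le2p^{-2}$. Also $|R|\le2qp$ with probability at least $1/2$. So a sketch exists. There are at most $(p+1)^{2qp}$ choices of $R$, and $qp=p^{1/2+o(1)}$. ■

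Let $\mathcal A$ be the event that all linked pairs have $\Sigma_{ij}\ne0$, and that $W$ is a weight matrix, a $\{[p]\}$-fit of $Y_1$ and a $\mathcal P$-fit of $Y_2$. In the rest of Appendix A we assume $\mathcal A$, and that $u$ and $v$ lie in different clusters. Write $\hat\nu=\nu^P(\widehat W)$. Since $\sqrt m\ge\kappa$, we have $\hat\nu(a)\le D^P(a)/\kappa$.

**Lemma 9** *With constants not depending on $\kappa$, the following hold.*

*(i) For $I,J\subseteq P\in\mathcal P$, $\widehat W(I,J)\le2W(I,J)+C_2N_P$. The same holds with $W$ and $\widehat W$ exchanged.*

*(ii) $\nu^P(W)\le C\hat\nu$, and $|f^T(W-\widehat W)g|\le C\|f\|_{\hat\nu}\|g\|_{\hat\nu}$ for $f,g$ supported on $P$.*

*(iii) For each union of clusters $\Lambda$ with $|\Lambda|\le m$, there is a patch $P\neq[p]$ such that $W(I,\Lambda)\le12W(I,P)+CN$ and $W(I,P)\le12W(I,\Lambda)+CN$ whenever $|I|\le m$.*

**Proof** Both $W$ and $\widehat W$ are fits of $Y_2$. For $|I|,|J|\le m$, condition (a) and $p\le N$ give

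$$|\widehat W(I,J)-W(I,J)|\le CN+\tfrac13\big(\widehat W(I,J)+W(I,J)\big).$$

This proves (i) for $P\ne[p]$, and the same bound holds for $W^\circ$. For $P=[p]$, apply (c) to indicator vectors. The weights in (c) sum to at most $(1+w)p^{3/2}$.

By (b), $|W(i,P)-\widehat W(i,P)|\le2t_0m_P$. This gives the first claim of (ii), and (c) then gives the second.

For (iii), let $P$ be the patch with the same sketch as $\Lambda$. By (1), $W^\circ(i,\Lambda)\le3W^\circ(i,P)+4\sqrt m$, and symmetrically. Sum over $i\in I$ and compare $W^\circ$ with $W$ on both sides. ■

### A.3 The faithful case

In Sections A.3 and A.4, all operators and probes are evaluated at $A=W$. They have non-negative entries, and $\Phi_P$ is symmetric for $\langle\cdot,\cdot\rangle_{D^P}$.

**Lemma 10** *If $\Sigma_{UV}=0$, then $(U,V)$ is admissible and $|T_{U,P,P'}(W)|\le1$ for all $P,P'$.*

**Proof** No link crosses the cut, so $U$ is a union of clusters. The cut is admissible by Lemma 9(i).

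We use the norm $\|\cdot\|_{D^P}$. The operator $\Phi_P^{\widehat W}$ is symmetric and non-negative, so its norm is at most its largest row sum, which is at most $1$. By Lemma 9(ii), $\Phi_P^W-\Phi_P^{\widehat W}$ has norm at most $C/\kappa$.

If $\chi(a)=1$, then (1) gives $\widehat W(a,P\cap V)\le6D^P(a)/\kappa$. The restriction of $\Phi^W_P$ to $\{\chi=1\}\cap V$ therefore has norm at most $(6+C)/\kappa$. We choose $\kappa$ so that this is at most $e^{-1000}$.

Since $W(U,V)=0$, only this restriction contributes to $F_P^-$ on $V$. Using $D^P\le D$ and $D([p])\le p^3$, we get

$$\|F_P^-\mathbf 1_V\|_D\le e^{-1000s}p^{3/2}\le Cp^{-8},\qquad\|F_P^-\|_D\le(2^s+1)p^{3/2}.$$

The same bounds hold for $F_{P'}^+\mathbf 1_U$ and $F_{P'}^+$. The operator $(\mathbf I+\Phi)^\ell$ has norm at most $3^\ell$ and does not mix $U$ with $V$. Hence $|T|\le C3^{s+\ell}p^{-6}\le1$. ■

### A.4 The unfaithful case

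**Lemma 11** *Let $(U,V)$ be admissible and $P\in\mathcal P$. There are sets $K_P^-\subseteq P\cap U$ and $K_P^+\subseteq P\cap V$ such that $F_P^\pm\ge8^{-s}D^P/D$ on $K_P^\pm$, and $D^P\big(P\setminus(K_P^-\cup K_P^+)\big)\le CN_P$.*

**Proof** By symmetry it suffices to treat $P\cap U$. Let $B_0$ be the part of $P\cap U$ on which $\chi=0$. For $a\subseteq B_0$, (1) gives $D^P(a)\le\frac32\kappa\widehat W(a,P\cap V)$. Admissibility then gives $D^P(B_0)\le CN_P$.

Start from $Z=(P\cap U)\setminus B_0$. Repeatedly remove a cluster $a$ whose $W$-weight to the current set is less than $D^P(a)/8$. Let $B_1$ be the removed set and $K_P^-$ the set that remains. Then $\chi\Phi_P\mathbf 1_{K_P^-}\ge\frac18\mathbf 1_{K_P^-}$, which gives the bound on $F_P^-$.

Charging each edge to the endpoint removed first gives $W(B_1,Z)\le D^P(B_1)/4$. By Lemma 9(i),

$$W(B_1,P)\le\tfrac14D^P(B_1)+W(B_0,P)+W(P\cap U,P\cap V)\le\tfrac14D^P(B_1)+CN_P .$$

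The same lemma gives $D^P(B_1)\le2W(B_1,P)+CN_P$. Hence $D^P(B_1)\le CN_P$. ■

**Lemma 12** *There is a constant $C_0$ with the following property. If every cut has $W$-weight at least $C_0N$, then every admissible cut has $T_{U,P,P'}(W)>2p^{1.4}$ for some $P,P'$.*

**Proof** Suppose that all statistics of some admissible cut are at most $2p^{1.4}$. Put $\rho=(\log p)^3$.

*Step 1: what the probes cover.* Let $O^-$ be $K^-_{[p]}$ together with the cluster of $u$. Let $O^+$ be $K_{[p]}^+$ together with the cluster of $v$. Let $B$ be the rest of $[p]$. By Lemmas 11 and 9(i),

$$\max\{D(B),\,W(B,[p])\}\le Cwp^{3/2}\le\rho N. \tag{3}$$

Let $Z_P^\pm=\{F_P^\pm\ge8^{-s}/\rho\}$, so that $O^\pm\subseteq Z^\pm_{[p]}$. For $P\ne[p]$, let $Z_P^0=(P\cap B)\setminus(Z_P^-\cup Z_P^+)$. A cluster $a$ of $Z_P^0$ either lies outside $K_P^-\cup K_P^+$ or has $D^P(a)<D(a)/\rho$. So $D^P(Z_P^0)\le CN$ by Lemma 11 and (3), and therefore

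$$W(Z_P^0,P)\le CN. \tag{4}$$

*Step 2: the search.* Let $\mathcal J$ be a set of at most $\rho+1$ patches that includes $[p]$. Put $F=\sum_{P\in\mathcal J}F_P^-$ and

$$Q_j=\big\{(\mathbf I+\Phi)^jF\ge8^{-s}\rho^{-j-1}\big\}.$$

These sets increase with $j$ and with $\mathcal J$, and $Q_0\supseteq Z_P^-$ for $P\in\mathcal J$. A cluster $a$ with $W(a,Q_j)\ge D(a)/\rho$ lies in $Q_{j+1}$. By (3),

$$W(Q_j,B\setminus Q_{j+1})\le N. \tag{5}$$

For any patch $P'$, non-negativity gives

$$\sum_{P\in\mathcal J}T_{U,P,P'}(W)\ge\langle\Phi(\mathbf I+\Phi)^{\ell-1}F,F_{P'}^+\rangle_D\ge64^{-s}\rho^{-\ell-1}\,W(Q_{\ell-1},Z_{P'}^+).$$

Since $64^s\le p^{0.042}$ and $\rho^{\ell+1}\le p^{0.03+o(1)}$, our supposition implies

$$W(Q_{\ell-1},Z_{P'}^+)\le p^{1.48}\le N. \tag{6}$$

*Step 3: a small heavy set.* Let $\Lambda_j=B\cap(Q_j\setminus Q_{j-1})$. For $1\le j\le\ell-2$, consider the cut whose $u$-side is $O^-\cup(B\cap Q_j)$. Its weight is at most

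$$W(Q_j,O^+)+W(Q_j,B\setminus Q_{j+1})+W(Q_{j-1},B\setminus Q_j)+W(\Lambda_j,\Lambda_{j+1}).$$

By (5) and (6), $W(\Lambda_j,\Lambda_{j+1})\ge(C_0-3)N$. The $L$ sets $\Lambda_{2k}\cup\Lambda_{2k+1}$, $1\le k\le L$, are disjoint. So one of them, $\Lambda$, satisfies

$$|\Lambda|\le m,\qquad\Lambda\subseteq B\cap(Q_{\ell-1}\setminus Q_1),\qquad W(\Lambda,\Lambda)\ge(C_0-3)N .$$

*Step 4: the restart.* Let $P$ be the patch given by Lemma 9(iii). Then $W(\Lambda,P)\ge C_0N/12-CN$. The patch is covered by $O^-,O^+,Z_P^+,Z_P^0$ and $Z_P^-$.

The weight from $\Lambda$ to $O^-$ is at most $N$, by (5) with $j=0$. Its weight to each of $O^+$ and $Z_P^+$ is at most $N$, by (6). Its weight to $Z_P^0$ is at most $CN$, by (4) and Lemma 9(iii). For large $C_0$ we conclude that $W(\Lambda,Z_P^-)\ge2N$.

Add $P$ to $\mathcal J$, and let $Q_j'$ be the new sets. Now $Z_P^-\subseteq Q_0'$, so (5) gives $W(\Lambda\cap Q_1',Z_P^-)\ge N$. Since $\Lambda$ is disjoint from $Q_1$, the quantity $W(B\cap Q_1,[p])$ has increased by at least $N$.

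Starting from $\mathcal J=\{[p]\}$, we can repeat Steps 2–4 a total of $\lfloor\rho\rfloor+1$ times. This contradicts (3). ■

## Appendix B. Sample Analysis

We use three known results.

- *Gaussian concentration.* If $\varphi_1,\dots,\varphi_J$ are $\sigma$-Lipschitz functions of a standard Gaussian vector, then $\max_j|\varphi_j-\mathbb E\varphi_j|$ has $L^k$ norm at most $C\sigma\sqrt{\log J+k}$.
- *Bandeira and van Handel (2016), Theorem 1.1.* For a fixed symmetric matrix $b$,
$$\mathbb E\|b\circ G\|\le C\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+C\max_{ij}|b_{ij}|\sqrt{\log p}.$$
- *The Maurey–Pisier inequality (Pisier (1986), Theorem 2.2).* Let $\varphi$ be a polynomial map into a finite-dimensional normed space, and let $z,z'$ be independent standard Gaussian vectors. Then $\mathbb E\|\varphi(z)-\mathbb E\varphi(z)\|\le\frac\pi2\mathbb E\|\nabla\varphi(z)z'\|$.

### B.1 Proof of Lemma 4

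**Proof** For $|z|\le n/5$, the truncated exponential series differs from $e^z$ by at most $(e/5)^{n+1}e^{n/5}<e^{-n/5}\le|e^z|$. So it has no zero there, and $|\omega_l|\le5/n$. Taking logarithms in the definition gives $\sum_l\omega_l=1$ and $\sum_l\omega_l^k=0$ for $2\le k\le n$.

For a symmetric matrix $A$, let $g(z)=\log\mathbb E\exp(z\,x_1^TAx_1)$, which is analytic near zero. Then

$$\log\mathbb E\exp(z\operatorname{tr}A\widetilde\Sigma)=\sum_lg(\omega_lz)=z\operatorname{tr}A\Sigma+O(z^{n+1}).$$

So (i) holds for powers of linear forms of degree at most $n$. These span the polynomials of degree at most $n$.

For (ii), write $\widetilde\Sigma-\Sigma=\sum_l\omega_l(x_lx_l^T-\Sigma)$ and treat the real and imaginary parts $\alpha_l$ of the weights separately. By Jensen's inequality we may replace $\Sigma$ by independent copies $x_l'x_l'^T$. With $y_l,z_l=(x_l\pm x_l')/\sqrt2$, which are independent, we have $x_lx_l^T-x_l'x_l'^T=y_lz_l^T+z_ly_l^T$.

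Given the $y_l$, the matrix $\sum_l\alpha_ly_lz_l^T$ is centered Gaussian. Its covariance is at most $\sigma^2$ times the identity, where $\sigma^2=25Mn^{-2}\|\sum_ly_ly_l^T\|$. By Jensen's inequality again, we may replace it by $\sigma G_0$. Since $p,k\le n$, the $L^k$ norm of $\sigma$ is at most $C/\sqrt n$. ■

### B.2 The size of the noise

**Lemma 13** *Fix the clusters and a family $\mathcal P$ with $\log|\mathcal P|\le p^{0.6}$. If $W$ is a weight matrix and $n\ge p$, then $\|Y-W\|_{W,\mathcal P}$ has $L^{\log p}$ norm at most $C$.*

**Proof** Put $E=\sqrt n(\widetilde\Sigma-\Sigma)$ and $E'=\sqrt n(\widetilde\Sigma'-\Sigma)$. Between clusters,

$$Y-W=\sqrt n\,\Sigma\circ(E+E')+E\circ E'. \tag{7}$$

Apply Lemma 4(ii), twice for the last term. It remains to bound $\|b\circ G\|_{W,\mathcal P}$, where $b$ is either $\sqrt n\,\Sigma$ or an independent copy of $G$, set to zero inside clusters.

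Let $\eta$ be the least number such that

$$|b_{ij}|\le\eta\sqrt{\log p},\qquad\sum_{I\times J}b_{ij}^2\le\eta^2\big(m^2+W(I,J)\big),\qquad\sum_{j\in P}b_{ij}^2\le\eta^2\big(m_P+W(i,P)\big)$$

for all $i,j,P$ and all $|I|,|J|\le m$. There are at most $\exp(Cm\log L)$ pairs $I,J$. In the first case $\eta\le C$. In the second, $\eta$ has $L^{\log p}$ norm at most $C$ by Gaussian concentration. We now condition on $b$ and bound the $L^{\log p}$ norms of the relevant maxima.

In (a), the standard deviation is at most $C\eta(m+\sqrt{W(I,J)})$. Multiplying by $\sqrt{m\log L}\le\sqrt p$ gives $C\eta(N+\sqrt{pW(I,J)})$.

In (b), the standard deviation is at most $C\eta\sqrt{wm_P}$. Multiplying by $p^{0.3}$ gives at most $C\eta m_P$.

In (c), we need the spectral norm of the matrix with entries $b_{ij}G_{ij}/\sqrt{\nu_i\nu_j}$, $i,j\in P$, where $\nu=\nu^P(W)$. Since $\nu_j\ge\sqrt{m_P}$, the variances in each row sum to at most $\eta^2$. Each coefficient is at most $\eta\sqrt{(\log p)/m}$. So the expected norm is at most $C\eta$. The fluctuation over all patches is at most $C\eta p^{0.3}\sqrt{(\log p)/m}\le C\eta$. ■

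### B.3 Concentration of the statistics

**Lemma 14** *Condition on the first five batches and assume $\mathcal A$. Then $\mathbb E\max_{U,P,P'}|T_{U,P,P'}(Y_3)-T_{U,P,P'}(W)|\le p^{1.35}$.*

**Proof** A statistic is determined by two patches and two sketches, so there are at most $\exp(p^{0.6})$ of them. Each is unbiased by Lemma 4(i). Regard it as a function of the two standard Gaussian $n\times p$ matrices that generate the last two batches. By the Maurey–Pisier inequality, the expectation in the lemma is at most $Cp^{0.3}\,\mathbb E\max\|\nabla T\|$.

To bound the gradient, put $\Gamma^2=(1+w)p^{3/2}\ge\hat\nu(P)$. For complex vectors on $P$, define the norm

$$[f]_P=\inf\big\{\|f'\|_\infty+\Gamma^{-1}\|f''\|_{D^P}:f=f'+f''\big\}.$$

Then $\|f\|_{\hat\nu}\le\Gamma[f]_P$. Hence the Euclidean norm over nodes satisfies $\|f\|\le\Gamma m^{-1/4}[f]_P$.

The following maps contract both the supremum norm and the weighted norm, and therefore contract these norms: the operator $\Phi_P^{\widehat W}$, multiplication by $\chi$, restriction from $[p]$ to $P$, and the map $f\mapsto(D^P/D)f$ from $P$ to $[p]$.

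By Lemmas 9(ii) and 13, on every patch

$$|f^T(Y_3-\widehat W)g|\le\tau\|f\|_{\hat\nu}\|g\|_{\hat\nu},$$

where $\tau$ has $L^{\log p}$ norm at most a constant not depending on $\kappa$. We choose $\sqrt\kappa$ larger than this constant. By duality, $\|(\Phi_P^{Y_3}-\Phi_P^{\widehat W})f\|_{D^P}\le\tau\kappa^{-1/2}\Gamma[f]_P$. So $\Phi_P^{Y_3}$ has norm at most $1+\tau/\sqrt\kappa$ for $[\cdot]_P$.

Let $d=2s+\ell$. By the product rule and the symmetry of the operators, the derivative of $T$ in a direction $\dot Y$ is a sum of $d$ terms $f^T\dot Yg$. In each term, $f$ and $g$ are obtained from indicator vectors by the above contractions and by fewer than $d$ applications in total of the operators $\Phi^{Y_3}_P$, $\Phi^{Y_3}_{P'}$ and $\mathbf I+\Phi^{Y_3}$. Hence

$$\|f\|\,\|g\|\le4\Gamma^2m^{-1/2}(2+\tau/\sqrt\kappa)^d .$$

Let $\zeta$ be the largest modulus of an entry of $\sqrt n\,\widetilde\Sigma$ or $\sqrt n\,\widetilde\Sigma'$ between clusters, for these two batches. Let $\xi\sqrt n$ be the larger spectral norm of the two Gaussian matrices. In a direction of unit Frobenius norm, the derivatives of $\widetilde\Sigma$ and $\widetilde\Sigma'$ have Frobenius norm at most $C\xi/\sqrt n$, because $|\omega_l|\le5/n$. By Cauchy–Schwarz, $|f^T\dot Yg|\le C\zeta\xi\|f\|\|g\|$.

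The $L^3$ norms of $\zeta$ and $\xi$ are at most $C\sqrt{\log p}$ and $C$. Since $3d\le\log p$, Hölder's inequality gives

$$\mathbb E\max\|\nabla T\|\le Cd\,\Gamma^2m^{-1/2}\,3^d\sqrt{\log p}\le p^{1.03}.$$

Multiplying by $Cp^{0.3}$ proves the lemma. ■

### B.4 Proof of Theorem 5

**Proof** We have $n\ge p$. By Lemma 4(ii), for large $C_1$ the first batch satisfies $n\max_{ij}|\widetilde\Sigma_{ij}-\Sigma_{ij}|^2\le C_1\log p$ with probability $0.99$. Then linked pairs have $\Sigma_{ij}\ne0$, so step 1 makes no error, and $W$ is a weight matrix.

The clusters are independent of the batches behind $Y_1$, and $\mathcal P$ is independent of those behind $Y_2$. By Lemma 13 and Markov's inequality, $\mathcal A$ has probability at least $0.97$ for large $t_0$. By Lemma 14, with conditional probability $1-o(1)$ every statistic is within $p^{1.4}/2$ of its value at $W$.

If $\Delta=0$, Lemma 10 shows that the output is *faithful*. If $\Delta\ge\epsilon$, Proposition 2 shows that every cut has weight at least $2n\epsilon/M^4\ge C_0N$. Lemma 12 then shows that the output is *unfaithful*. ■

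## Appendix C. Lower Bounds and Witnesses

### C.1 Reduction to independent entries

Fix $\gamma\in(0,1/10]$ so small that $\|\Theta\|\le3\gamma$ puts the eigenvalues of (2) in $[1/M,M]$.

**Lemma 15** *Let $\Theta$ be strictly lower triangular with $\|\Theta\|\le3\gamma$, and let $\Sigma$ be given by (2).*

*(i) Let $\Theta_1$ be the part of $\Theta$ that crosses a cut $(U,V)$. Then $\mathcal I(U)\ge c\|\Theta_1\|_F^2$, and $\mathcal I(U)=0$ if $\Theta_1=0$.*

*(ii) Let $n\ge p$ and $\sigma_n=3\sqrt{Mn}$. From independent observations $y_{ij}\sim\mathcal N(\sigma_n\Theta_{ij},1)$, $j<i$, one can simulate $n$ samples of $\mathcal N(0,\Sigma)$ up to total variation distance $o(1)$, without knowing $\Theta$.*

**Proof** (i) Let $\Theta_0=\Theta-\Theta_1$, so that $\|\Theta_0\|\le0.3$. The crossing part of $\Omega=(\mathbf I-\Theta)^T(\mathbf I-\Theta)$ is

$$-\Theta_1-\Theta_1^T+\Theta_0^T\Theta_1+\Theta_1^T\Theta_0 .$$

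Its Frobenius norm is at least $(\sqrt2-0.6)\|\Theta_1\|_F$. Now use $\Sigma_{UV}=-\Sigma_U\Omega_{UV}\Omega_V^{-1}$ and Proposition 2.

(ii) Let $\mathbf X$ be the $n\times p$ data matrix. Given the earlier columns $\mathbf X_{<i}$, its $i$-th column has law $\mathcal N(\sum_{j<i}\Theta_{ij}\mathbf X_j,\mathbf I)$. As long as $\|\mathbf X_{<i}\|\le\sigma_n$, we obtain this law by adding independent $\mathcal N(0,\mathbf I-\mathbf X_{<i}\mathbf X_{<i}^T/\sigma_n^2)$ noise to $\sum_{j<i}y_{ij}\mathbf X_j/\sigma_n$. The total error is at most $\mathbb P(\|\mathbf X\|>\sigma_n)\le e^{-n/2}$. ■

In the models of Section 4, only the pairs with one free endpoint and one free or anchor endpoint carry information about $b$. Call these pairs *eligible*. Let $\mathbb E_0$ denote expectation when their observations $y_e$ are independent standard normal.

Put $\theta=\sigma_n\delta$. An entry with a random sign has density $1+h_e$ relative to the standard normal law, where

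$$h_e=e^{-\theta^2/2}\cosh(\theta y_e)-1,\qquad\mathbb E_0h_e=0,\qquad\lambda:=\mathbb E_0h_e^2=\cosh\theta^2-1 .$$

We have $\lambda\le\theta^4$ when $\theta\le1$. For a set $F$ of pairs, write $h_F=\prod_{e\in F}h_e$.

### C.2 Comparing the two mixtures

A typing is *balanced* if each layer has at most $m$ nodes. For $J\subseteq\mathcal V$, define

$$\mathcal L_b(J)=\sum_{x\text{ balanced typing of }J}\pi(x)\prod_{e\in\mathcal E_b(x)}(1+h_e).$$

This is positive and $\mathbb E_0\mathcal L_b(J)\le1$. Keeping only the typings in which $i$ is idle gives

$$\mathcal L_+(J)\ge\tfrac12\mathcal L_+(J\setminus\{i\}). \tag{8}$$

Inequality (8) lets us use orthogonality under $\mathbb E_0$ even with $\mathcal L_+$ in the denominator.

**Lemma 16** *Let $R\subseteq J\subseteq\mathcal V$. Let $\mathcal F$ be a collection of sets of eligible pairs whose free endpoints lie in $J$. Suppose that in each $F\in\mathcal F$, every free endpoint is connected to $R$ by a path in $F$ through free nodes. Let $J_F$ consist of $R$ and the free endpoints of $F$. Suppose $\Psi_F$ depends only on pairs whose free endpoints lie in $J\setminus J_F$, and $|\Psi_F|\le c_F\mathcal L_+(J\setminus J_F)$. Then*

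$$\mathbb E_0\frac{\big(\sum_Fh_F\Psi_F\big)^2}{\mathcal L_+(J)}\le\sum_Fc_F^2\,\lambda^{|F|}\,2^{|J_F|}.$$

**Proof** We use induction on $|J|$. If $R$ is empty, only $F=\emptyset$ can occur, and the claim follows from $\mathbb E_0\mathcal L_+(J)\le1$.

Otherwise pick $i\in R$, and group the sets $F$ by their set $E$ of pairs at $i$. The sum becomes $\sum_Eh_E\Psi^E$, where $\Psi^E=\sum h_{F\setminus E}\Psi_F$ involves no pair at $i$. By (8) and the orthogonality of the $h_E$, the left side is at most

$$2\sum_E\lambda^{|E|}\,\mathbb E_0\frac{(\Psi^E)^2}{\mathcal L_+(J\setminus\{i\})}.$$

Apply the induction hypothesis to $J\setminus\{i\}$, with roots $R\setminus\{i\}$ and the free neighbors of $i$ in $E$. The sets $F\setminus E$ satisfy the connectivity condition, and $J_F$ is replaced by $J_F\setminus\{i\}$. ■

**Lemma 17** *If $\lambda\le\log L/(10m)$, then $\mathbb E_0|\mathcal L_-(\mathcal V)-\mathcal L_+(\mathcal V)|\le2/p$.*

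**Proof** A *piece* $H$ consists of a non-empty set $V(H)$ of free nodes and a set $E(H)$ of eligible pairs with free endpoints in $V(H)$. We require that the pairs inside $V(H)$ connect it. A piece is *crossing* if it has a pair meeting $A_0^+\cup A_0^-$ and a pair meeting $A_{L+1}^+\cup A_{L+1}^-$.

*Step 1: only crossing pieces matter.* Introduce variables $z_1,\dots,z_L$, and let $z^x$ be the monomial whose exponents are the layer sizes of $x$. For a polynomial in $z$, let $\operatorname{Tr}$ be the sum of the coefficients of the monomials with all exponents at most $m$. On polynomials with non-negative coefficients, $\operatorname{Tr}$ is submultiplicative. Define

$$\mathcal Z_b(J)=\sum_x\pi(x)z^x\prod_{e\in\mathcal E_b(x)}(1+h_e),\qquad\phi_b(H)=\sum_{x:\,E(H)\subseteq\mathcal E_b(x)}\pi(x)z^x,$$

where $x$ runs over typings of $J$ and of $V(H)$ respectively, balanced or not. Then $\mathcal L_b=\operatorname{Tr}\mathcal Z_b$. Expanding the product shows that $\mathcal Z_b(J)$ is the sum of $\prod_H\phi_b(H)h_{E(H)}$ over all families of pieces whose node sets partition $J$.

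If $H$ is not crossing, then $\phi_-(H)=\phi_+(H)$. This is clear if $H$ does not meet $A_{L+1}^\pm$. If $H$ does not meet $A_0^\pm$, it follows by reversing all signs in $x$. Substituting $\phi_-=\phi_++(\phi_--\phi_+)$ and applying $\operatorname{Tr}$ gives

$$\mathcal L_-(\mathcal V)-\mathcal L_+(\mathcal V)=\sum_{F\ne\emptyset}h_F\Psi_F,\qquad\Psi_F=\operatorname{Tr}\Big[\mathcal Z_+(\mathcal V\setminus V(F))\prod_{H\in F}(\phi_--\phi_+)(H)\Big].$$

Here $F$ runs over families of crossing pieces with disjoint node sets, each family identified with its set of pairs. Submultiplicativity gives

$$|\Psi_F|\le\mathcal L_+(\mathcal V\setminus V(F))\prod_{H\in F}\psi(H),\qquad\psi(H)=\operatorname{Tr}(\phi_-+\phi_+)(H).$$

Define

$$\Xi=\max_{i\in\mathcal V}\ \sum_{H\text{ crossing},\ i\in V(H)}\psi(H)^2\,\lambda^{|E(H)|}\,2^{|V(H)|}.$$

Group the families by the set $R$ of the smallest nodes of their pieces. By Cauchy–Schwarz and Lemma 16, the sum over one group has $L^1$ norm at most $\Xi^{|R|/2}$. Therefore

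$$\mathbb E_0|\mathcal L_-(\mathcal V)-\mathcal L_+(\mathcal V)|\le(1+\sqrt\Xi)^p-1. \tag{9}$$

*Step 2: crossing pieces have small weight.* Put $\mathcal E(x)=\mathcal E_+(x)\cup\mathcal E_-(x)$. Then

$$\psi(H)\le2\pi\{x\text{ balanced}:E(H)\subseteq\mathcal E(x)\}.$$

A crossing piece with $\psi(H)>0$ has $k\ge L$ nodes, since a compatible typing uses every layer.

Fix the $k$ nodes, and bound $\psi(H)^2$ by a sum over two balanced typings $x,x'$. Every piece contains one of the $k^{k-2}$ spanning trees of its node set. The set $\mathcal E(x)$ has at most $2mk$ pairs. So the sum of $\lambda^{|E(H)|}$ over the pieces in $\mathcal E(x)\cap\mathcal E(x')$ that contain a given tree is at most

$$\lambda^{k-1}(1+\lambda)^{2mk}\le\lambda^{k-1}L^{k/5}.$$

A given tree lies in $\mathcal E(x)$ with probability at most $\frac12(2L)^{-(k-1)}$. Indeed, its root is not idle, and each other node has at most two possible types given the type of its parent. Finally, $\binom{p-1}{k-1}k^{k-2}\le(ep)^{k-1}$ and $p\lambda\le L\log L/10$. Hence

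$$\Xi\le2L^{1/5}\sum_{k\ge L}\Big(\frac{ep\lambda L^{1/5}}{2L^2}\Big)^{k-1}\le2L^{1/5}\sum_{k\ge L}L^{-(k-1)/2}\le p^{-4},$$

because $L\log L\ge9\log p$. Substituting into (9) completes the proof. ■

### C.3 Proof of Theorem 6

**Proof** With probability $1-o(1)$, every type $(t,\sigma)$ occurs between $m/10$ and $m/2$ times, so the typing is balanced. With probability $1-o(1)$ the random-sign part of $\Theta$ has norm at most $C\delta\sqrt p=o(1)$, so $\|\Theta\|\le3\gamma$. Assume both events.

If $b=+$, no path in the support of $\Theta$ joins $u$ to $v$, so $\Delta=0$.

Let $b=-$. A cut either contains a backbone edge or separates $A_0^+$ from $A_{L+1}^-$. In the second case, pick one node uniformly from each of $A_0^+$, the classes $(1,+),\dots,(L,+)$, and $A_{L+1}^-$. The resulting path crosses the cut, and it uses any given edge with probability at most $100/m^2$. So the cut has at least $m^2/100$ edges. By Lemma 15(i), $\Delta\ge c\min\{\gamma^2,\delta^2m^2/100\}$. This is at least $\epsilon$ if $\epsilon_0$ is small and the constant in $\delta$ is large.

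It suffices to consider $n=\lfloor cr(p)/\epsilon\rfloor\ge p$. For small $c$ we have $\theta^2=9Mn\delta^2\le\sqrt{\log L/(10m)}$, so Lemma 17 applies. Up to the probability of an unbalanced typing, $\mathcal L_b(\mathcal V)$ is the density of the eligible observations. By Lemma 15(ii), the two laws of the sample are at distance $o(1)$.

To account for $S$, let $X_S$ be standard normal and let the regression coefficients of $X_{[p]}$ on $X_S$ be independent $\mathcal N(0,\tau^2)$. Given the columns indexed by $S$, a rotation splits $n+|S|$ samples into $x_1,\dots,x_n$ and $|S|$ further rows independent of them. As $\tau\to\infty$, these rows are within vanishing total variation distance of a law that does not depend on $\Sigma$. So $n+|S|$ samples do not suffice. ■

### C.4 Proof of Theorem 7

**Proof** (i) We use no clusters, and set only the diagonals of $W$ and $Y$ to zero. Write $\operatorname{Lap}(A)=\sum_{i<j}A_{ij}(e_i-e_j)(e_i-e_j)^T$. By semidefinite programming, find symmetric matrices $A,E_1,E_2$ with zero diagonal and $A_{ij}\ge0$ such that

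$$\operatorname{Re}Y=A+E_1+E_2,\qquad\pm\operatorname{Lap}(E_1)\preceq\tfrac13\big(\operatorname{Lap}(A)+\sqrt p\,\mathbf I\big),\qquad\|E_2\|\le C\sqrt p .$$

We claim that $A=W$, with $E_1,E_2$ the real parts of the two terms in (7), is feasible with probability $0.9$. For $E_2$, this follows from Lemma 4(ii) and the bound of Bandeira and van Handel.

For $E_1$, put $g_{ij}=(\operatorname{Lap}(W)+\sqrt p\,\mathbf I)^{-1/2}(e_i-e_j)$. By Lemma 4(ii) it suffices to show that $\sum_{i<j}G_{ij}\sqrt{W_{ij}}\,g_{ij}g_{ij}^T$ has expected norm $o(1)$. A Gaussian series with symmetric $p\times p$ coefficients $A_k$ has expected norm at most $C\|\sum_kA_k^2\|^{1/2}\sqrt{\log p}$ (Tropp (2012)). Here $\sum_kA_k^2\preceq2p^{-1/2}\mathbf I$, which proves the claim.

Every feasible $A$ satisfies $|\operatorname{Re}Y(U,V)-A(U,V)|\le\frac13A(U,V)+Cp^{3/2}$ for all cuts. So the cut weights of $A$ and $W$ agree up to a factor $2$ and an additive $Cp^{3/2}$. By Proposition 2, a minimum cut of $A$ has $\mathcal I(U)\le C\Delta+Cp^{3/2}/n$. Its $A$-weight is at most $Cp^{3/2}$ if $\Delta=0$, and at least $cn\epsilon-Cp^{3/2}$ if $\Delta\ge\epsilon$. This proves (i).

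(ii) Take two anchor sets $A^\pm$ and a set of free nodes, each of size $\lfloor p/4\rfloor$. Tie $A^+$ to $u$ and $A^-$ to $v$ by backbone paths. Give each free node an independent uniform sign $\sigma$, and join it to all of $A^\sigma$ by entries $\pm\delta$ with $\delta=C\sqrt\epsilon/p$. Then $\Delta=0$, and $\|\Theta\|\le3\gamma$ with probability $1-o(1)$.

For $n=\lfloor cp^{3/2}/\epsilon\rfloor$ we have $\lambda p\le0.01$. In the experiment of Lemma 15(ii), the observations at a free node then have $\chi^2$-divergence at most $e^{0.0025}-1$ from pure noise under either sign. So any procedure puts that node on the wrong side with probability at least $0.45$. With probability at least $0.4$, it therefore misplaces at least one twelfth of the free nodes.

In that case its cut contains a backbone edge or at least $cp^2$ entries $\pm\delta$. By Lemma 15(i), $\mathcal I(U)>\epsilon$. The set $S$ is handled as in Section C.3. ■
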